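\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbf R}
\newcommand{\UU}{\mathbf U}
\newcommand{\CC}{\mathbf C}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Dependence on the Starting Point and the Limits of Douglas--Rachford Equivalence for VAPP with a Quadratic Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Variant Auxiliary Problem Principle (VAPP) of Zhao and Zhu is a first-order primal-dual method for Nonlinear Convex Cone Programming (NCCP). Its authors left open how it is related to Douglas--Rachford Splitting (DRS). We settle this question for a quadratic core function and constant admissible step sizes, by determining how far two runs of VAPP can separate. If the runs start $\delta$ apart and within distance $R$ of a saddle point, they stay within $O(R/\sqrt{\log(R/\delta)})$ of each other, in any dimension and for nonsmooth nonlinear constraints. For every admissible step size, this order is attained by the limits of two runs on a piecewise linear program with $O(\log(R/\delta))$ variables and linear inequality constraints. If the KKT mapping is metrically subregular with constant $\chi$ on the ball of radius $R$, the dependence becomes H\"older, and the worst-case exponent has exact order $\chi^{-2}$. Finally, for every cone that is not a linear subspace, we construct a problem with two variables and a linear constraint mapping on which no H\"older change of variables, even with lifting, turns VAPP into a nonexpansive iteration. Thus the known reduction to DRS for equality constraints extends to no other cone.
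\end{abstract}

\section{Introduction}
This paper concerns the NCCP problem
\begin{equation}\label{P}
\begin{array}{lll}
\mbox{(P):}&\min&G(u)+J(u)\\
&{\rm s.t.}&\Theta(u)\in-\CC,\quad u\in\UU .
\end{array}
\end{equation}
Here $\UU\subset\RR^n$ is closed and convex, $G$ and $J$ are convex, and only $G$ is smooth. The set $\CC\subset\RR^m$ is a closed convex cone with conjugate cone $\CC^*=\{p:\ip px\ge0\ \forall x\in\CC\}$. The mapping $\Theta$ may be nonsmooth, and it is $\CC$-convex: $\ip p\Theta$ is convex on $\UU$ for every $p\in\CC^*$. We write $\Pi$ for the projection on $\CC^*$.

Many decomposition methods for linearly constrained problems have turned out to be DRS~\cite{LM} in other variables. Such an identification makes the theory of nonexpansive mappings available. In particular, it shows that an error in the starting point is amplified by at most a constant factor, however long the method runs. We study how much of this remains true for cone constraints.

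\subsection{Previous work on VAPP and motivation of further study}
Building on Cohen and Zhu~\cite{CZ}, Zhao and Zhu~\cite{ZZ} proposed the following method, which we state with constant parameters $\epsilon,\gamma>0$. In it, $D$ is the Bregman distance of a core function $K$.

\noindent\rule{\textwidth}{1.2pt}\\
{\bf VAPP for solving (P)}\\[-6pt]
\rule{\textwidth}{0.4pt}\\
Choose $u^0\in\UU$ and $p^0\in\CC^*$. For $k=0,1,\dots$, compute
\begin{align*}
q^k&=\Pi\big(p^k+\gamma\Theta(u^k)\big),\\
u^{k+1}&=\arg\min_{u\in\UU}\ \ip{\nabla G(u^k)}u+J(u)+\ip{q^k}{\Theta(u)}+\tfrac1\epsilon D(u,u^k),\\
p^{k+1}&=\Pi\big(p^k+\gamma\Theta(u^{k+1})\big).
\end{align*}
\rule{\textwidth}{1.2pt}

In~\cite{ZZ} a smooth summand $\Omega$ of $\Theta$ is also linearized. Hypothesis (H$_4$) of that paper is uniform in $p\in\RR^m$, so it forces $\Omega$ to be affine on $\UU$, and the linearization then changes nothing. The scheme contains the exact version of the PCPM method of Chen and Teboulle~\cite{CT} and the modified proximal Uzawa method of Tseng~\cite{Ts}.

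Zhao and Zhu prove that the distance from a run to any saddle point does not increase. They derive an ergodic $O(1/t)$ rate, and linear convergence under metric subregularity. They also write VAPP as a forward-backward splitting whose nonlinear kernel changes at each iteration. Its relation to DRS and to forward-backward-forward splitting is left open~\cite[Section 5.2(v)]{ZZ}. We address three issues:
\begin{itemize}
\item[(i)] How far can the comparison of a run with a saddle point be improved to a comparison of two runs?
\item[(ii)] How much does an error bound improve the answer?
\item[(iii)] For which cones is VAPP an instance of DRS?
\end{itemize}

\subsection{Related work}
Three lines of research bear on these issues.

The first concerns equivalences between methods. Shefi and Teboulle~\cite{ST} relate PCPM and the Chambolle--Pock method to the proximal method of multipliers. O'Connor and Vandenberghe~\cite{OV} show that the Chambolle--Pock method is DRS in a larger space. Degenerate preconditioning gives a general framework for such reductions~\cite{BCLN,Al}. These results cover VAPP with $G=0$ and affine equality constraints. For other cones VAPP makes two nonlinear projections per iteration, and we know of no earlier reduction or obstruction.

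The second concerns residuals. Gorbunov, Loizou and Gidel~\cite{GLG} and Cai, Oikonomou and Zheng~\cite{COZ} prove that a residual decreases along the extragradient method. Lu and Yang~\cite{LY} do so for the Chambolle--Pock method. Our Lemma~\ref{lem:res} is an analogue for VAPP of the result in~\cite{COZ}. The defect estimated in Lemma~\ref{lem:defect} is the approximate-subgradient error familiar from hybrid proximal extragradient methods~\cite{MS}. Slow rotations like the one in Lemma~\ref{lem:spiral} are the usual examples of slow residual decay~\cite{GPDO}.

The third concerns sensitivity to initialization~\cite{Ahn,ZYKH}. Closest to our examples is the work of Attia and Koren~\cite{AK}, who show that Nesterov's accelerated gradient method can amplify an initial error exponentially. Like them, we make the difference of two runs switch between linear regimes whose product is unstable. In VAPP the switching comes from the projection of the multiplier. Moreover, the amplification stops at a level that tends to zero with the initial error, and we determine that level.

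\subsection{Contributions and organization of this paper}
All results are for a quadratic core and constant parameters satisfying the step condition of~\cite{ZZ}. Consider two runs that start at most $\delta$ apart, in a ball of radius $R\ge2\delta$ around a saddle point. Constants depend only on the normalized step size.
\begin{itemize}
\item[(i)] The runs stay within $O(R/\sqrt{\log(R/\delta)})$ of each other (Theorem~\ref{thm:log}). This order is attained on piecewise linear programs of dimension $O(\log(R/\delta))$ (Theorem~\ref{thm:loglower}). There the limits differ, so averaging does not help.
\item[(ii)] Under metric subregularity with constant $\chi$ on the ball, the bound is $O(R(\delta/R)^{c/\chi^2})$ (Theorem~\ref{thm:holder}). The order $\chi^{-2}$ of the exponent is optimal, already with three variables (Theorem~\ref{thm:holderlower}).
\item[(iii)] VAPP reduces to DRS on all problems with $G=0$ and cone $\CC$ if and only if $\CC$ is a subspace. For any other cone, one problem in two variables excludes every H\"older reduction to a nonexpansive iteration (Theorem~\ref{thm:drs}).
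\end{itemize}
Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:upper} gives the upper bounds and Section~\ref{sec:lower} the matching examples. Section~\ref{sec:drs} treats DRS, and Section~\ref{sec:further} discusses the scope of the results. Technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{The normalized scheme and the assumptions}
Let $K(u)=\frac12\ip u{Qu}$ with $Q\succeq\beta_KI$ and $\beta_K>0$. Let $B_G$ and $\tau$ be Lipschitz constants of $\nabla G$ and $\Theta$. The step condition of~\cite{ZZ} reads $\epsilon(B_G+\gamma\tau^2)<\beta_K$. Use the variables $(Q/\epsilon)^{1/2}u$ and $p/\sqrt\gamma$, and replace $\Theta$ by $\sqrt\gamma\,\Theta$. This gives VAPP with
\[
K=\tfrac12\|\cdot\|^2,\qquad\epsilon=\gamma=1,
\]
and with Lipschitz constants $B=\epsilon B_G/\beta_K$ and $\sigma=\tau\sqrt{\epsilon\gamma/\beta_K}$. We work in these variables throughout. The Lagrangian is $L(u,p)=(G+J)(u)+\ip p{\Theta(u)}$ for $u\in\UU$, and $+\infty$ for $u\notin\UU$.

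\begin{assumption}\label{ass}
{\rm(H$_1$)} $J$ is proper, convex and l.s.c., and ${\rm dom}\,J\cap\UU\ne\emptyset$.\\
{\rm(H$_2$)} $G$ is convex on $\RR^n$ with $B$-Lipschitz gradient.\\
{\rm(H$_3$)} $\Theta$ is $\CC$-convex and $\sigma$-Lipschitz on $\UU$.\\
{\rm(H$_4$)} The set $\mathbf S^*$ of saddle points of $L$ on $\UU\times\CC^*$ is nonempty.\\
{\rm(H$_5$)} $\vartheta:=B+\sigma^2<1$.
\end{assumption}

We write $w=(u,p)$, with the Euclidean norm, and denote one iteration by $T$. Starting points always lie in $\UU\times\CC^*$, and primes refer to a second run. Our object of study is
\[
\dev(w,w')=\sup_{k\ge0}\|T^kw-T^kw'\| .
\]
The KKT mapping is $H(w)=\partial_uL(u,p)\times\big(-\Theta(u)+\mathcal N_{\CC^*}(p)\big)$, where $\mathcal N$ is the normal cone. The closed ball of radius $R$ around $w^*$ is $\mathbb B(w^*;R)$.

\subsection{Basic inequalities}
Along a run put $\Theta_k=\Theta(u^k)$ and
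\begin{gather*}
a_k=u^{k+1}-u^k,\qquad b_k=p^{k+1}-p^k,\qquad y_k=q^k-p^k,\\
e_k=q^k-p^{k+1}=y_k-b_k,\qquad h_k=\nabla G(u^{k+1})-\nabla G(u^k).
\end{gather*}
Since $\Pi$ is nonexpansive, $\|e_k\|\le\sigma\|a_k\|$. The three steps of VAPP give, for all $p\in\CC^*$,
\begin{gather}
\ip{\Theta_k-y_k}{p-q^k}\le0,\label{projq}\\
h_k-a_k\in\partial_uL(u^{k+1},q^k),\label{prim}\\
\ip{\Theta_{k+1}-b_k}{p-p^{k+1}}\le0.\label{projp}
\end{gather}
Let $L_0=L-G$ and $p,p'\in\CC^*$. If $\xi\in\partial_uL_0(u,p)$ and $\xi'\in\partial_uL_0(u',p')$, then the two subgradient inequalities add up to
\begin{equation}\label{mono}
\ip{\xi-\xi'}{u-u'}\ge\ip{p-p'}{\Theta(u)-\Theta(u')}.
\end{equation}
We also use the cocoercivity that follows from (H$_2$):
\begin{equation}\label{coco}
\|\nabla G(u)-\nabla G(u')\|^2\le B\ip{\nabla G(u)-\nabla G(u')}{u-u'}.
\end{equation}

\begin{lemma}\label{lem:fejer}{\bf(Descent of the distance to a saddle point~\cite[Lemma 1]{ZZ})}
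Under Assumption~\ref{ass}, every $w^*\in\mathbf S^*$ satisfies
\[
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-(1-\vartheta)\|a_k\|^2-\|y_k\|^2 .
\]
\end{lemma}
\begin{proof}
We recall the argument. The primal step and (H$_2$), and then \eqref{projq} and \eqref{projp}, give
\begin{align*}
L(u^{k+1},q^k)-L(u^*,q^k)&\le\ip{a_k}{u^*-u^{k+1}}+\tfrac B2\|a_k\|^2,\\
L(u^{k+1},p^*)-L(u^{k+1},q^k)&\le\ip{b_k}{p^*-p^{k+1}}-\ip{y_k}{e_k}+\sigma\|a_k\|\|e_k\|.
\end{align*}
The sum of the left sides is nonnegative. Expand the inner products into squares and use $2\sigma\|a_k\|\|e_k\|\le\sigma^2\|a_k\|^2+\|e_k\|^2$.
\end{proof}

\section{Stability of VAPP with respect to the starting point}\label{sec:upper}
Two runs may separate exponentially at first. We show that all separation after a given iteration is controlled by the KKT residuals at that iteration.

\subsection{Descent of the KKT residual}
\begin{lemma}\label{lem:res}{\bf(Descent of the residual)}
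Under Assumption~\ref{ass} there are vectors $v_k=(g_k,b_{k-1})\in-H(w^k)$, $k\ge1$, with the following properties.
\begin{itemize}
\item[{\rm(i)}] $\Delta_k:=\|v_k\|^2-\|v_{k+1}\|^2$ is nonnegative, and each of the vectors
\[
g_k-a_k,\qquad g_{k+1}-a_k,\qquad y_k-b_{k-1},\qquad e_k
\]
has squared norm at most $\Delta_k/(1-\vartheta)$.
\item[{\rm(ii)}] $\|w^k-w^*\|^2+\frac{1-\vartheta}6\|v_k\|^2\le\|w^{k-1}-w^*\|^2$ for every $w^*\in\mathbf S^*$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix A$_1$.\end{proof}

The primal step uses $q^k$, whereas $\Theta_{k+1}-b_k$ is normal to $\CC^*$ at $p^{k+1}$. The mismatch is measured by the defect
\[
\mu_k=\ip{\Theta_{k+1}-b_k}{p^{k+1}-q^k}\ge0 .
\]
The direct estimate $\mu_k\le\sigma\|a_k\|\|e_k\|$ is too weak for a sharp result. The next lemma improves it by using convexity at the midpoint of $u^{k-1}$ and $u^{k+1}$.

\begin{lemma}\label{lem:defect}{\bf(Estimate of the defect)}
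Under Assumption~\ref{ass}, for $k\ge2$,
\[
\mu_k\le\frac{23}{1-\vartheta}(\Delta_{k-1}+\Delta_k).
\]
\end{lemma}
\begin{proof}See Appendix A$_2$.\end{proof}

\begin{proposition}\label{prop:two}{\bf(Comparison of two runs)}
Under Assumption~\ref{ass}, for any starting points $w,w'$ and any $j\ge1$,
\[
\dev(w,w')^2\le16^{j+1}\|w-w'\|^2+\frac{94}{1-\vartheta}\big(\|v_j\|^2+\|v_j'\|^2\big).
\]
\end{proposition}
\begin{proof}See Appendix A$_3$.\end{proof}

\subsection{Stability for the convex problem (P)}
\begin{theorem}\label{thm:log}{\bf(Logarithmic stability)}
Suppose Assumption~\ref{ass} holds. Let $w^*\in\mathbf S^*$ and $0<\delta\le R/2$. If $w,w'\in\mathbb B(w^*;R)$ and $\|w-w'\|\le\delta$, then
\[
\dev(w,w')\le\frac{60}{1-\vartheta}\cdot\frac R{\sqrt{\log(R/\delta)}} .
\]
\end{theorem}
\begin{proof}
Take $j=\lceil\log_{16}(R/\delta)\rceil\ge1$. Then $16^{j+1}\delta^2\le256R\delta\le256R^2/\log(R/\delta)$. The norms $\|v_k\|$ do not increase, so summing Lemma~\ref{lem:res}(ii) gives $\|v_j\|^2\le6R^2/((1-\vartheta)j)$. The same holds for $v'_j$. Now apply Proposition~\ref{prop:two} and note that $256+1128\log16<60^2$.
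\end{proof}

\subsection{Stability under an error bound}
The sufficient condition for linear convergence in~\cite[Section 4]{ZZ} is metric subregularity. With the radius and the constant made explicit, it reads
\begin{equation}\label{EB}
\dist(w,\mathbf S^*)\le\chi\,\dist(0,H(w))\qquad\forall w\in\mathbb B(w^*;R)\cap(\UU\times\CC^*).
\end{equation}

\begin{theorem}\label{thm:holder}{\bf(H\"older stability under metric subregularity)}
In the setting of Theorem~\ref{thm:log}, suppose \eqref{EB} holds with $\chi\ge1$. Then
\[
\dev(w,w')\le\frac{60R}{1-\vartheta}\Big(\frac\delta R\Big)^{\nu},\qquad\nu=\frac{1-\vartheta}{72\chi^2}.
\]
\end{theorem}
\begin{proof}
Both runs stay in the ball by Lemma~\ref{lem:fejer}. Put $d_k=\dist(w^k,\mathbf S^*)$ and $c_0=(1-\vartheta)/6$. Lemma~\ref{lem:res}(ii) gives $d_k^2+c_0\|v_k\|^2\le d_{k-1}^2$, and \eqref{EB} gives $d_k\le\chi\|v_k\|$. Hence
\[
c_0\|v_j\|^2\le R^2(1+c_0\chi^{-2})^{1-j}\le2R^2\exp\big(-c_0j/(2\chi^2)\big).
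\]
The integer $j$ of the previous proof is at least $\frac13\log(R/\delta)$. For this $j$, both $\|v_j\|^2$ and $\|v'_j\|^2$ are at most $12R^2(\delta/R)^{2\nu}/(1-\vartheta)$. Proposition~\ref{prop:two} and $256+94\cdot24<60^2$ finish the proof.
\end{proof}

\section{Lower bounds with linear inequality constraints}\label{sec:lower}
Fix $\sigma\in(0,1)$ and put $N=\lceil5/\sigma^2\rceil\ge6$. All problems in this section have $G=0$, $\UU=\RR^n$, $\CC$ a nonnegative orthant, and $\Theta$ linear of norm $\sigma$. In Theorems~\ref{thm:loglower} and~\ref{thm:holderlower}, $\Theta$ is also surjective, so Slater's condition holds.

\subsection{A forced scheme and its realization by VAPP}
First let the objective vary with time. For $\beta\ge0$, apply VAPP to the constraint $\sigma x\le0$, using the objective $\frac\beta2\|x\|^2-\ip{f_{k+1}}x$ at iteration $k$. This gives, componentwise,
\begin{equation}\label{F}
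q_k=(p_k+\sigma x_k)_+,\qquad(1+\beta)x_{k+1}=x_k-\sigma q_k+f_{k+1},\qquad p_{k+1}=(p_k+\sigma x_{k+1})_+ .
\end{equation}
While $q_k=0$ and $p_{k+1}>0$, a perturbation of $x$ accumulates in $p$ without feedback. A later step with $q_k>0$ then overcorrects it. The following lemma repeats this pattern inside a prescribed envelope $\alpha_k$.

\begin{lemma}\label{lem:reson}{\bf(Resonance of the forced scheme)}
There are $\beta_0,c_1>0$, depending only on $\sigma$, with the following property. Let $0\le\beta\le\beta_0$, and let $(\alpha_k)_{k\ge-1}$ be positive with $\frac23\le\alpha_k/\alpha_{k-1}\le2^{1/N}$. Then \eqref{F} has a scalar forcing $(f_k)_{k\ge1}$ and a solution $(x_k,p_k)_{k\ge0}$ such that
\begin{equation}\label{env}
|f_k|\le9\alpha_k/\sigma,\qquad|x_k|\le9\alpha_k/\sigma,\qquad0<p_k\le2\alpha_k .
\end{equation}
For each $t=iN$, $i\ge1$, the same forcing has a second solution $(x'_k,p'_k)_{0\le k\le t}$ that satisfies \eqref{env} and
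\[
\|(x_0',p_0')-(x_0,p_0)\|\le2^{-i}\alpha_t,\qquad|x_t'-x_t|\ge c_1\alpha_t .
\]
\end{lemma}
\begin{proof}See Appendix A$_4$.\end{proof}

To remove the time dependence, we add a variable $s$ that tells the time. A \emph{clock} is a run $(s_k,\lambda_k)$ of VAPP for
\[
\min\ \phi(s)\quad{\rm s.t.}\quad A_0s\le0\qquad(G=0,\ J=\phi)
\]
that converges to a saddle point of the form $(0,\bar\lambda)$. Here $\phi$ is convex and $C^1$, and $\|A_0\|\le\sigma$. The constraint may be absent. Let $D_\phi(s,s')=\phi(s)-\phi(s')-\ip{\nabla\phi(s')}{s-s'}$.

Given vectors $f_j\to0$, put $s_\infty=0$, $f_\infty=0$ and
\[
\ell_j(s,x)=\phi(s_j)+\ip{\nabla\phi(s_j)}{s-s_j}-\ip{f_j}x,\qquad1\le j\le\infty .
\]
The coefficients of these affine functions are bounded. As in convex interpolation~\cite{THG}, we take their upper envelope:
\begin{equation}\label{Q}
\min\ J(s,x)=\sup_{1\le j\le\infty}\ell_j(s,x)+\frac\beta2\|x\|^2\qquad{\rm s.t.}\qquad A_0s\le0,\quad\sigma x\le0 .
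\end{equation}

\begin{lemma}\label{lem:real}{\bf(Realization of the forcing)}
The point $w^*=(0,0,\bar\lambda,0)$ is a saddle point of \eqref{Q}. Let $(x_k,p_k)_{0\le k\le t}$ solve \eqref{F} with $p_0\ge0$, and suppose
\begin{equation}\label{margin}
\ip{f_k-f_j}{x_k}\le D_\phi(s_k,s_j)\qquad(1\le k\le t,\ 1\le j<\infty).
\end{equation}
Then $(s_k,x_k,\lambda_k,p_k)_{0\le k\le t}$ are iterates of VAPP for \eqref{Q}. Both statements remain true if the supremum is restricted to $j\in\{1,\dots,t,\infty\}$.
\end{lemma}
\begin{proof}
By convexity of $\phi$, the piece $\ell_\infty$ is maximal at the origin. So $(\nabla\phi(0),0)\in\partial J(0,0)$, and $w^*$ satisfies the KKT conditions. Next,
\[
\ell_k(s_k,x_k)-\ell_j(s_k,x_k)=D_\phi(s_k,s_j)-\ip{f_k-f_j}{x_k}\ge0,
\]
where the case $j=\infty$ follows by a limit. Thus $(\nabla\phi(s_k),\beta x_k-f_k)\in\partial J(s_k,x_k)$. With this subgradient, the optimality condition of the primal step splits into that of the clock and the middle equation of \eqref{F}. The projections split in the same way.
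\end{proof}

Condition \eqref{margin} allows a large forcing when the points $s_k$ are well separated. We therefore use a spiral.

\begin{lemma}\label{lem:spiral}{\bf(A spiral clock)}
Let $0<\omega\le\min\{\frac12,\sigma\}$. On $\RR^2$ take $\bar\lambda=(3,3)$, $A_0=\omega I$ and $\phi(s)=\frac{\omega^2}2\|s\|^2-\omega\ip{\bar\lambda}s$. There are $\varrho\in[e^{-2\omega^2},e^{-\omega^2}]$ and a clock such that $\|s_k\|=\varrho^k$, $\|\lambda_k-\bar\lambda\|\le\varrho^k$, and
\[
D_\phi(s_k,s_j)\ge\frac{\omega^4}{32}\varrho^{2\min\{j,k\}}\qquad(j\ne k).
\]
\end{lemma}
\begin{proof}See Appendix A$_5$.\end{proof}

\subsection{Sharpness of the logarithmic bound}
\begin{theorem}\label{thm:loglower}{\bf(Lower bound for piecewise linear programs)}
For each $\sigma\in(0,1)$ there are $c,C>0$ with the following property. For all $0<\delta\le R/2$ there is a problem (P) with $G=0$, $\UU=\RR^n$, $\CC=\RR^n_+$ and $n\le C\log(R/\delta)$, in which $J$ is a maximum of finitely many affine functions and $\Theta$ is a diagonal linear mapping of norm $\sigma$. It has a saddle point $w^*$ and starting points $w,w'\in\mathbb B(w^*;R)$ with $\|w-w'\|\le\delta$ and
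\[
\Big\|\lim_{k\to\infty}u^k-\lim_{k\to\infty}u'^k\Big\|\ge\frac{cR}{\sqrt{\log(R/\delta)}} .
\]
\end{theorem}
\begin{proof}
Replacing $J$ by $r^2J(\cdot/r)$ scales all runs by $r$, so we may take $R=2$. Put
\[
M=\max\{N,\lceil\log_2(1/\delta)\rceil\},\qquad\omega=M^{-1/2},\qquad\beta=0,\qquad\kappa=\frac{\sigma e^{-4N}}{250M},
\]
and use the clock of Lemma~\ref{lem:spiral}. The vector $x$ has $M$ coordinates, indexed by $i=M+1,\dots,2M$, which reach their largest amplitude at different times.

{\sl Step 1. One coordinate.} For coordinate $i$, apply Lemma~\ref{lem:reson} with $\alpha_k=\kappa2^{k/N-i}$ and final time $iN$. Then decrease $f_{iN}$ by $11\kappa/\sigma$ and set $f_k=0$ for $k>iN$. The difference $x'_{iN}-x_{iN}$ is unchanged, and both values are now at most $-2\kappa/\sigma$. Since $p_{iN-1},p'_{iN-1}\le2\kappa$, both multipliers vanish at time $iN$, and both solutions are constant from then on. For both solutions,
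\[
|x_k|\le20\kappa/\sigma\quad(k\ge0),\qquad|f_k|\le(20\kappa/\sigma)2^{k/N-i}\quad(1\le k\le iN).
\]

{\sl Step 2. All coordinates.} The resulting vectors satisfy
\[
\|x_k\|_\infty,\ \|x'_k\|_\infty\le20\kappa/\sigma,\qquad\|f_k\|_1\le40\kappa/\sigma,\qquad f_k=0\quad(k>2MN).
\]
The left side of \eqref{margin} vanishes if $j=k$ or $\min\{j,k\}>2MN$. Otherwise it is at most
\[
1600\kappa^2/\sigma^2\le e^{-8N}/(32M^2)\le D_\phi(s_k,s_j).
\]
So \eqref{margin} holds for both solutions and every $t$.

The two starting points differ by at most $\sum_{i>M}2^{-i}\kappa\le\delta$. Their $(x,p)$ parts have norm at most $11\kappa/\sigma\le1$, so they lie in $\mathbb B(w^*;2)$. The final values $x_\infty,x'_\infty$ have negative coordinates, and
\[
d:=\|x_\infty-x'_\infty\|\ge c_1\kappa\sqrt M=\frac{c_1\sigma e^{-4N}}{250\sqrt M}.
\]

{\sl Step 3. Finitely many pieces.} Choose $t\ge2MN$ with $\sqrt2\varrho^t\le d/4$, and keep only the pieces $1,\dots,t,\infty$ in \eqref{Q}. Letting $k\to\infty$ in \eqref{margin} shows that $\ell_\infty$ is maximal at $(0,x_\infty)$ and at $(0,x'_\infty)$. Thus $(0,x_\infty,\bar\lambda,0)$ and $(0,x'_\infty,\bar\lambda,0)$ are saddle points.

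By Lemma~\ref{lem:real}, each run is within $d/4$ of the corresponding saddle point at time $t$. By Lemma~\ref{lem:fejer}, it stays so. Both runs converge~\cite[Theorem 1]{ZZ}, and their primal limits differ by at least $d/2$. Finally, $n=M+2$ is at most $\log(2/\delta)$ times a constant depending on $\sigma$.
\end{proof}

The ergodic averages used in~\cite{ZZ} have the same limits, so the theorem applies to them too.

\subsection{Sharpness of the H\"older exponent}
\begin{theorem}\label{thm:holderlower}{\bf(Lower bound under metric subregularity)}
For each $\sigma\in(0,1)$ there are $c,C,\chi_0>0$ with the following property. For every $\chi\ge\chi_0$ there is a problem (P) with $G=0$, $\UU=\RR^3$, $\CC=\RR^3_+$ and $\Theta$ linear of norm $\sigma$, which satisfies \eqref{EB} with $R=2$ at a saddle point $w^*$. It has a starting point $w\in\mathbb B(w^*;2)$ such that, for every $\delta\in(0,\frac12]$, some starting point $w'\in\mathbb B(w^*;2)$ satisfies
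\[
\|w-w'\|\le\delta,\qquad\dev(w,w')\ge c\chi^{-2}\delta^{C/\chi^2}.
\]
\end{theorem}
\begin{proof}
Put $\omega=\beta=6/\chi$, with $\chi_0$ so large that $\omega\le\min\{\sigma,\beta_0,1/24\}$. Use the spiral clock, and apply Lemma~\ref{lem:reson} with $\alpha_k=\sigma\omega^2\varrho^k/72$. For both solutions, \eqref{env} gives
\[
|f_k-f_j||x_k|\le162\,\alpha_{\min\{j,k\}}^2/\sigma^2=\omega^4\varrho^{2\min\{j,k\}}/32 .
\]
So \eqref{margin} holds, and Lemma~\ref{lem:real} yields runs for \eqref{Q} that start in $\mathbb B(w^*;2)$. The problem and the first run do not depend on $\delta$. With $i=\lceil\log_2(1/\delta)\rceil$, the runs start at most $\delta$ apart. At time $iN$ they differ by at least $c_1\sigma\omega^2e^{-2\omega^2iN}/72$. Since $i\le2\log_2(1/\delta)$, this is the stated bound.

It remains to verify \eqref{EB}. Write $u=(s,x)$ and $J(u)=\tilde J(u)-\omega\ip{\bar\lambda}s+\frac\omega2x^2$, where
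\[
\tilde J(u)=\sup_{1\le j\le\infty}\big\{\omega^2\ip{s_j}s-\tfrac{\omega^2}2\|s_j\|^2-f_jx\big\}.
\]
Since $|f_j|\le\omega^2\|s_j\|$, we have $0\le\tilde J(u)\le\frac{\omega^2}2(\|s\|+|x|)^2\le\omega^2\|u\|^2$. Testing the subgradient inequality at distance $\|u\|$ from $u$ gives $\|g\|\le4\omega^2\|u\|$ for every $g\in\partial\tilde J(u)$ with $u\ne0$. Also $\partial\tilde J(0)=\{0\}$.

At a point $\tilde w=(s,x,\lambda,p)$ of the ball we have $\lambda>0$. So every $r\in H(\tilde w)$ has the form $r=(g,0)+r^0$, with $g\in\partial\tilde J(u)$ and
\[
r^0=\big(\omega(\lambda-\bar\lambda),\ \omega x+\sigma p,\ -\omega s,\ -\sigma x+\zeta\big),\qquad\zeta\in\mathcal N_{\RR_+}(p).
\]
Both $\|\lambda-\bar\lambda\|$ and $\|s\|$ are at most $\|r^0\|/\omega$. If $p=0$, the same holds for $|x|$. If $p>0$, then $\zeta=0$, so $|x|\le\|r^0\|/\sigma$ and $p\le2\|r^0\|/\sigma$. In both cases
\[
\|\tilde w-w^*\|\le3\|r^0\|/\omega\le3\|r\|/\omega+12\omega\|\tilde w-w^*\| .
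\]
As $12\omega\le\frac12$, we get $\|\tilde w-w^*\|\le\chi\|r\|$.
\end{proof}

\section{The connection between VAPP and Douglas--Rachford splitting}\label{sec:drs}
A reduction of one method to another may add variables, change the metric and shift the iteration counter. The next definition allows all of these.

\begin{definition}{\bf(H\"older nonexpansive model)}
VAPP has a H\"older nonexpansive model near $w$ if there are a neighborhood $V$ of $w$ in $\UU\times\CC^*$, a metric space $Z$, a nonexpansive mapping $S:Z\to Z$, an integer $k_0\ge0$, and H\"older continuous mappings $\mathcal E:V\to Z$ and $\mathcal D:Z\to\RR^n$ such that the primal part of $T^{k+k_0}w'$ equals $\mathcal D(S^k\mathcal Ew')$ for all $w'\in V$ and $k\ge0$.
\end{definition}

All these objects may depend on the problem. The definition covers DRS for any two maximal monotone operators on any Hilbert space, with $\mathcal E$ and $\mathcal D$ built from continuous affine mappings, resolvents, $\nabla G$ and $\Theta$.

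\begin{theorem}\label{thm:drs}{\bf(The cones for which VAPP reduces to DRS)}
Let $\CC\subset\RR^m$ be a closed convex cone and $\sigma\in(0,1)$.
\begin{itemize}
\item[{\rm(i)}] Suppose $\CC$ is a linear subspace, $G=0$ and Assumption~\ref{ass} holds. Then $\mathcal E\circ T=S\circ\mathcal E$ for a DRS operator $S$ and an injective affine mapping $\mathcal E$.
\item[{\rm(ii)}] Suppose $\CC$ is not a subspace. Then there is a problem satisfying Assumption~\ref{ass}, with $G=0$, $\UU=\RR^2$, $J$ Lipschitz and $\Theta$ linear of norm $\sigma$, and there are a starting point $w$ and $c>0$ with the following property. For every $i\ge1$, some starting point $w'$ satisfies
\begin{equation}\label{fixed}
\|w-w'\|\le2^{-i},\qquad\|u^{iN}-u'^{\,iN}\|\ge c/i^2,
\end{equation}
where $N=\lceil5/\sigma^2\rceil$. Consequently VAPP has no H\"older nonexpansive model near $w$.
\end{itemize}
\end{theorem}
\begin{proof}
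(i) This is the known lifting argument (see~\cite{OV}), included for completeness. We have $\CC^*=\CC^\perp$, and both $\pm\ip p\Theta$ are convex for $p\in\CC^\perp$. Hence $\Pi\Theta(u)=Au-b$ on $\UU$, where we can choose $b\in\CC^\perp$ and $A:\RR^n\to\CC^\perp$ with $\|A\|\le\sigma$.

Put $W=(I-A^\top A)^{1/2}$, which is invertible. Then $Eu=(Au,Wu)$ is an isometry into $\CC^\perp\times\RR^n$. Define $F(Eu)=J(u)$ for $u\in\UU$, and $F=+\infty$ elsewhere. Let $P$ be the projection on $\{b\}\times\RR^n$. The DRS operator for $F$ and this affine set is
\[
Sz=z-Pz+{\rm prox}_F(2Pz-z).
\]
Take $\mathcal E(u,p)=(b+p,Wu)$ and $z=\mathcal Ew^k$. Then $2Pz-z=(b-p^k,Wu^k)$, and $E^\top$ maps this vector to $u^k-A^\top q^k$. Thus ${\rm prox}_F(2Pz-z)=Eu^{k+1}$, and $Sz=(p^k+Au^{k+1},Wu^{k+1})=\mathcal Ew^{k+1}$.

(ii) First let $\CC=\RR_+$. Use the unconstrained clock with $\phi(s)=s^4/4$ and $s_0=1/4$. It satisfies $s_{k-1}=s_k+s_k^3$, which also defines $s_{-1}$, and it decreases to $0$. We have
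\[
\tfrac23\le(s_k/s_{k-1})^4\le1,\qquad s_k^{-2}\le16+3k\qquad(k\ge0),
\]
the latter because $s_{k+1}^{-2}=s_k^{-2}(1+s_{k+1}^2)^2\le s_k^{-2}+3$.

Let $j\ne k$ and $l=\min\{j,k\}$. The number $D_\phi(s_k,s_j)$ is the integral of $3r^2|s_k-r|$ over the interval between $s_j$ and $s_k$, which contains $[s_{l+1},s_l]$. Hence
\[
D_\phi(s_k,s_j)\ge\tfrac32s_{l+1}^2(s_l-s_{l+1})^2=\tfrac32s_{l+1}^8\ge\tfrac12s_l^8 .
\]
Apply Lemma~\ref{lem:reson} with $\beta=0$ and $\alpha_k=\sigma s_k^4/18$. For both solutions, $|f_k-f_j||x_k|\le162\alpha_l^2/\sigma^2=s_l^8/2$, so \eqref{margin} holds. Lemma~\ref{lem:real} and $\alpha_{iN}\ge\sigma(16+3iN)^{-2}/18$ give \eqref{fixed} for problem \eqref{Q}, which does not depend on $i$.

Now let $\CC$ be any closed convex cone that is not a subspace. We claim that $\CC\cap\CC^*\ne\{0\}$. Otherwise, by duality, the convex set $\CC+\CC^*$ is dense and hence equals $\RR^m$. For $z\in\CC$ write $-z=z_1+y$ with $z_1\in\CC$ and $y\in\CC^*$. Then $\|y\|^2=-\ip{z+z_1}y\le0$, so $-z\in\CC$. This would make $\CC$ a subspace.

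Take a unit vector $z_0\in\CC\cap\CC^*$, keep $J$, and put $\Theta(s,x)=\sigma xz_0$. The origin is still a saddle point. Since $\Pi(rz_0)=r_+z_0$ for all real $r$, the runs above are reproduced with multipliers $p_kz_0$ and $p'_kz_0$.

Finally, a H\"older nonexpansive model would give $C,\nu>0$ with $\|u^k-u'^k\|\le C\|w-w'\|^\nu$ for all $k\ge k_0$ and $w'\in V$. This contradicts \eqref{fixed} for large $i$.
\end{proof}

\section{Further remarks on the scope of the results}\label{sec:further}
\subsection{Continuous models and quadratic programs}
H\"older continuity cannot be weakened to continuity in Theorem~\ref{thm:drs}(ii). Indeed, $\dev$ is a metric on $\UU\times\CC^*$ for which $T$ is nonexpansive. By Theorem~\ref{thm:log}, it defines the usual topology.

The objective in Theorem~\ref{thm:drs}(ii) has infinitely many pieces. A weaker obstruction already appears for the quadratic program
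\[
\min\ J(s,x)=s^2\quad{\rm s.t.}\quad a(s+x)\le0,\qquad a=\sigma/\sqrt2 .
\]
Start at $(s,x,p)=(-1,\delta,a/2)$ with $0\le\delta\le3^{-k}/(2k)$. By induction, $q^j=0$ for $j<k$, and
\[
w^k=\big(-3^{-k},\ \delta,\ a(3^{-k}/2+k\delta)\big).
\]
So the Lipschitz constant of $T^k$ is at least $ak$, and $T$ is not nonexpansive in any norm.

\subsection{Issues that are not settled here}
Our bounds are sharp in $\delta$ and $\chi$ for fixed $\sigma$. We have not optimized their dependence on $\sigma$. The dimension in Theorem~\ref{thm:loglower} grows as $\delta\to0$. For two variables we only know that the worst-case modulus lies between the orders $(\log1/\delta)^{-2}$ and $(\log1/\delta)^{-1/2}$. The upper bounds do not cover nonquadratic cores, varying steps, or the truncated variant VAPP-M of~\cite{ZZ}. Forward-backward-forward splitting need not be nonexpansive, so that part of the question in~\cite{ZZ} is not decided by Theorem~\ref{thm:drs}.

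\section{Appendix}
\noindent{\bf A$_1$: Proof of Lemma~\ref{lem:res} (Descent of the residual)}

{\sl Step 1. Choice of $g_{k+1}$.} Let $k\ge0$. On $\UU$, the convex function $\psi=L(\cdot,p^{k+1})$ differs from $L(\cdot,q^k)$ by a function that is $\sigma\|e_k\|$-Lipschitz. By \eqref{prim}, the point $u^{k+1}$ therefore minimizes
\[
\psi(u)-\ip{h_k-a_k}u+\sigma\|e_k\|\,\|u-u^{k+1}\| .
\]
The last two terms are finite and convex, so the sum rule gives $-g_{k+1}\in\partial\psi(u^{k+1})$ with
\begin{equation}\label{gerr}
\|g_{k+1}-a_k\|\le\|h_k\|+\sigma\|e_k\| .
\end{equation}
Together with \eqref{projp}, this shows $-v_{k+1}\in H(w^{k+1})$. It also gives $\|g_{k+1}\|\le2\|a_k\|$. Since $\|b_k\|\le\|y_k\|+\|a_k\|$, we get $\|v_{k+1}\|^2\le6\|a_k\|^2+2\|y_k\|^2$. Statement (ii) now follows from Lemma~\ref{lem:fejer}.

{\sl Step 2. Descent.} Let $k\ge1$. Inequality \eqref{mono} at $w^{k+1}$ and $w^k$ reads
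\[
\ip{g_k-g_{k+1}-h_k}{a_k}\ge\ip{b_k}{\Theta_{k+1}-\Theta_k}.
\]
Add \eqref{projp} at index $k-1$ with $p=q^k$, \eqref{projq} with $p=p^{k+1}$, and \eqref{projp} with $p=p^k$. The result is
\begin{align*}
2\ip{b_k}{\Theta_{k+1}-\Theta_k}&\ge2\|b_k\|^2+2\ip{y_k}{e_k-b_{k-1}}\\
&=\|b_k\|^2-\|b_{k-1}\|^2+\|y_k-b_{k-1}\|^2+\|e_k\|^2 .
\end{align*}
Also, $2\ip{g_k-g_{k+1}}{a_k}=\|g_k\|^2-\|g_{k+1}\|^2-\|g_k-a_k\|^2+\|g_{k+1}-a_k\|^2$. Hence
\[
\Delta_k\ge\|g_k-a_k\|^2+\|y_k-b_{k-1}\|^2+\|e_k\|^2+2\ip{h_k}{a_k}-\|g_{k+1}-a_k\|^2 .
\]
Put $X_k=\|e_k\|^2+\ip{h_k}{a_k}$, and note that $\ip{h_k}{a_k}\ge0$. By \eqref{gerr}, \eqref{coco} and the Cauchy--Schwarz inequality, $\|g_{k+1}-a_k\|^2\le\vartheta X_k$. Therefore
\[
\Delta_k\ge\|g_k-a_k\|^2+\|y_k-b_{k-1}\|^2+(1-\vartheta)X_k,
\]
which proves (i).\qed

\medskip\noindent{\bf A$_2$: Proof of Lemma~\ref{lem:defect} (Estimate of the defect)}

Put $\bar u=(u^{k-1}+u^{k+1})/2$ and $(\mathbf a,\mathbf b)=w^{k+1}-w^{k-1}$. Then $\bar u-u^k=(a_k-a_{k-1})/2$. We have the four inequalities
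\begin{align*}
L(w^{k+1})+\ip{e_k}{\Theta_{k+1}}&\ge2L(\bar u,q^k)-L(u^{k-1},q^k),\\
L(\bar u,q^k)&\ge L(w^{k+1})+\tfrac12\ip{g_{k+1}}{\mathbf a}+\ip{e_k}{y_k}-\tfrac\sigma2\|e_k\|\|a_k-a_{k-1}\|,\\
L(u^{k-1},q^k)&\le L(w^{k-1})+\ip{b_{k-2}}{\mathbf b+e_k},\\
L(w^{k-1})&\le L(w^{k+1})+\ip{g_{k-1}}{\mathbf a}-\ip{b_k}{\mathbf b}.
\end{align*}
The first is convexity of $L(\cdot,q^k)$. For the second, write $L(\bar u,q^k)=L(\bar u,p^{k+1})+\ip{e_k}{\Theta(\bar u)}$. Then use the subgradient $-g_{k+1}$, the Lipschitz bound on $\Theta(\bar u)-\Theta_k$, and \eqref{projq} with $p=p^{k+1}$. The third is \eqref{projp} at index $k-2$ with $p=q^k$. The fourth combines $L(w^{k-1})\le L(u^{k+1},p^{k-1})+\ip{g_{k-1}}{\mathbf a}$ with \eqref{projp} for $p=p^{k-1}$.

When we substitute the last three into the first, the values of $L$ cancel. Since $\mu_k=\ip{e_k}{b_k-\Theta_{k+1}}$, we obtain
\begin{equation}\label{mu}
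\mu_k\le\ip{v_{k-1}-v_{k+1}}{w^{k+1}-w^{k-1}}+\ip{e_k}{b_k+b_{k-2}-2y_k}+\sigma\|e_k\|\|a_k-a_{k-1}\| .
\end{equation}
Let $\eta^2=(\Delta_{k-1}+\Delta_k)/(1-\vartheta)$. By Lemma~\ref{lem:res}(i), consecutive terms differ by at most $\eta$ in each of the lists
\[
g_{k-1},\ a_{k-1},\ g_k,\ a_k,\ g_{k+1}\qquad\mbox{and}\qquad b_{k-2},\ y_{k-1},\ b_{k-1},\ y_k,\ b_k .
\]
So the last two terms of \eqref{mu} are at most $4\eta^2$ and $2\eta^2$. The first term equals
\[
\Delta_{k-1}+\Delta_k+\ip{g_{k-1}-g_{k+1}}{a_{k-1}-g_{k-1}+a_k-g_{k+1}}+\ip{b_{k-2}-b_k}{b_{k-1}-b_{k-2}},
\]
which is at most $\eta^2+8\eta^2+8\eta^2$. The total is $23\eta^2$.\qed

\medskip\noindent{\bf A$_3$: Proof of Proposition~\ref{prop:two} (Comparison of two runs)}

A hat denotes the difference between the two runs, and $\hat G_k=\nabla G(u^k)-\nabla G(u'^k)$. By \eqref{prim} and \eqref{mono},
\begin{equation}\label{two}
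\ip{\hat a_k+\hat G_k}{\hat u^{k+1}}+\ip{\hat q^k}{\hat\Theta_{k+1}}\le0 .
\end{equation}

{\sl Step 1. Early iterations.} By \eqref{coco}, $\|\hat u^k-\hat G_k\|\le\|\hat u^k\|$. Hence \eqref{two} gives
\[
\|\hat u^{k+1}\|\le\|\hat u^k\|+\|\hat q^k\|\le2\|\hat u^k\|+\|\hat p^k\| .
\]
It follows that $\|\hat p^{k+1}\|\le2\|\hat u^k\|+2\|\hat p^k\|$, so $\|\hat w^{k+1}\|\le4\|\hat w^k\|$. Thus $\|\hat w^k\|^2\le16^{j+1}\|\hat w^0\|^2$ for $k\le j+1$.

{\sl Step 2. Late iterations.} Inequality \eqref{projp} with $p=q'^k$ gives $\ip{\Theta_{k+1}-b_k}{\hat q^k}\ge-\mu_k$. Adding the same inequality for the other run, we get $\ip{\hat\Theta_{k+1}}{\hat q^k}\ge\ip{\hat b_k}{\hat q^k}-\mu_k-\mu'_k$. Insert this in \eqref{two} and use $\hat q^k=\hat p^{k+1}+\hat e_k$:
\[
\|\hat w^{k+1}\|^2-\|\hat w^k\|^2+\big[\|\hat a_k\|^2+2\ip{\hat G_k}{\hat u^k+\hat a_k}\big]+\big[\|\hat b_k\|^2+2\ip{\hat b_k}{\hat e_k}\big]\le2\mu_k+2\mu'_k .
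\]
By \eqref{coco}, the first bracket is at least $\|\hat a_k+\hat G_k\|^2\ge0$. The second is at least $-\|\hat e_k\|^2$. Therefore
\[
\|\hat w^{k+1}\|^2\le\|\hat w^k\|^2+2\big(\|e_k\|^2+\mu_k\big)+2\big(\|e_k'\|^2+\mu'_k\big).
\]
By Lemmas~\ref{lem:res} and~\ref{lem:defect}, $\sum_{k\ge j+1}(\|e_k\|^2+\mu_k)\le47\|v_j\|^2/(1-\vartheta)$, and likewise for the other run. Summing from $k=j+1$ completes the proof.\qed

\medskip\noindent{\bf A$_4$: Proof of Lemma~\ref{lem:reson} (Resonance of the forced scheme)}

{\sl Step 1. The first solution.} For $k\ge-1$ let $p_k=4^{-r}\alpha_k$, where $r\in\{0,\dots,N-1\}$ is the residue of $k$ modulo $N$. For $k\ge0$ put $x_k=(p_k-p_{k-1})/\sigma$, and define $q_k$ and $f_{k+1}$ by the first two equations of \eqref{F}. The third equation then holds.

We have $p_k\le\alpha_k$, $|x_k|\le3\alpha_k/(2\sigma)$ and $q_k\le2\alpha_k$. For $\beta\le1$ this gives \eqref{env}. If $N\mid k$, then $p_{k-1}\le p_k$. Otherwise $p_{k-1}\ge4\cdot2^{-1/N}p_k\ge3p_k$. Since $p_k+\sigma x_k=2p_k-p_{k-1}$,
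\begin{equation}\label{signs}
p_k+\sigma x_k\ge p_k\quad(N\mid k),\qquad p_k+\sigma x_k\le-p_k\quad(N\nmid k).
\end{equation}

{\sl Step 2. The linear recursion.} Let $\iota_k=1$ if $N\mid k$, and $\iota_k=0$ otherwise. Let $\zeta_k=(\xi_k,\pi_k)$ solve
\[
(1+\beta)\xi_{k+1}=\xi_k-\iota_k\sigma(\pi_k+\sigma\xi_k),\qquad\pi_{k+1}=\pi_k+\sigma\xi_{k+1}.
\]
Each step has operator norm at most $4$. Suppose that
\begin{equation}\label{small}
\|\zeta_k\|\le4^{-N}\alpha_k\qquad(0\le k\le t).
\end{equation}
Then $\|\zeta_k\|\le p_k/4$. So adding $\zeta_k$ to $(x_k,p_k)$ preserves the signs in \eqref{signs} and the positivity of the multiplier. Hence $(x'_k,p'_k)=(x_k,p_k)+\zeta_k$ solves \eqref{F} exactly up to time $t$, and it satisfies \eqref{env}.

{\sl Step 3. Growth over one period.} Write $\zeta_N=P_\beta\zeta_0$. Direct multiplication gives
\[
P_0=\begin{pmatrix}1-\sigma^2&-\sigma\\N\sigma(1-\sigma^2)&1-N\sigma^2\end{pmatrix},\qquad\det P_0=1-\sigma^2,\qquad{\rm tr}\,P_0=2-(N+1)\sigma^2<-3 .
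\]
The characteristic polynomial of $P_0$ is therefore negative at $-2$. Choose $\beta_0\in(0,1]$ so that, for $\beta\le\beta_0$, this remains true for $P_\beta$ and the upper right entry of $P_\beta$ is at most $-\sigma/2$.

Then $P_\beta$ has a real eigenvalue $-\Lambda$ with $2<\Lambda\le4^N$. Let $\bar\zeta=(\bar\xi,\bar\pi)$ be a unit eigenvector. The first row of the eigenvalue equation gives $\sigma|\bar\pi|/2\le2\cdot4^N|\bar\xi|$. So $|\bar\xi|$ has a positive lower bound depending only on $\sigma$.

Take $\zeta_0=16^{-N}\Lambda^{-i}\alpha_t\bar\zeta$. For $k=lN+r\le t$ with $0\le r<N$,
\[
\|\zeta_k\|\le4^r16^{-N}\Lambda^{l-i}\alpha_t\le4^{-N}2^{(k-t)/N}\alpha_t\le4^{-N}\alpha_k,
\]
which is \eqref{small}. Finally, $\|\zeta_0\|\le2^{-i}\alpha_t$ and $|\xi_t|=16^{-N}|\bar\xi|\alpha_t$.\qed

\medskip\noindent{\bf A$_5$: Proof of Lemma~\ref{lem:spiral} (A spiral clock)}

Identify $\RR^2$ with the complex plane and put $\tilde\lambda_k=\lambda_k-\bar\lambda$. While the projections are inactive, VAPP reads
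\[
(1+\omega^2)s_{k+1}=(1-\omega^2)s_k-\omega\tilde\lambda_k,\qquad\tilde\lambda_{k+1}=\tilde\lambda_k+\omega s_{k+1}.
\]
This is solved by $s_k=z^k$ and $\tilde\lambda_k=\omega z^{k+1}/(z-1)$, where
\[
z=\varrho e^{\mathrm i\varphi}=\frac{2-\omega^2+\mathrm i\,\omega\sqrt{4-5\omega^2}}{2(1+\omega^2)}
\]
is a root of $(1+\omega^2)z^2-(2-\omega^2)z+1-\omega^2$. For $\omega\le\frac12$ we have
\[
\varrho^2=\frac{1-\omega^2}{1+\omega^2},\qquad|1-z|^2=\frac{\omega^2}{1+\omega^2},\qquad e^{-2\omega^2}\le\varrho\le e^{-\omega^2},\qquad\frac\omega2\le\varphi\le\omega .
\]
Thus $|\tilde\lambda_k|\le\varrho^k$ and $|\tilde\lambda_k+\omega s_k|<3$, so the projections are indeed inactive. The run converges to the saddle point $(0,\bar\lambda)$.

If $1\le l\le1/\omega$, then $l\varphi\in[\omega/2,1]$ and $|1-z^l|\ge\sin(l\varphi)\ge\omega/4$. If $l>1/\omega$, then $|1-z^l|\ge1-e^{-\omega}\ge\omega/4$. The claim follows from
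\[
D_\phi(s_k,s_j)=\frac{\omega^2}2\varrho^{2\min\{j,k\}}\big|1-z^{|j-k|}\big|^2 .
\]
\qed

\begin{thebibliography}{99}
\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir, Reproducibility in optimization: theoretical framework and limits. NeurIPS (2022).
\bibitem{Al} J. H. Alcantara, Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523 (2026).
\bibitem{AK} A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021).
\bibitem{BCLN} K. Bredies, E. Chenchene, D. A. Lorenz, E. Naldi, Degenerate preconditioned proximal point algorithms. SIAM J. Optim. 32 (2022).
\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng, Finite-time last-iterate convergence for learning in multi-player games. NeurIPS (2022).
\bibitem{CT} G. Chen, M. Teboulle, A proximal-based decomposition method for convex minimization problems. Math. Program. 64 (1994).
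\bibitem{CZ} G. Cohen, D. L. Zhu, Decomposition coordination methods in large scale optimization problems: the nondifferentiable case and the use of augmented Lagrangians. Advances in Large Scale Systems 1 (1984).
\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT (2020).
\bibitem{GLG} E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS (2022).
\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16 (1979).
\bibitem{LY} H. Lu, J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061 (2022).
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. 20 (2010).
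\bibitem{OV} D. O'Connor, L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. Math. Program. 179 (2020).
\bibitem{ST} R. Shefi, M. Teboulle, Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization. SIAM J. Optim. 24 (2014).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017).
\bibitem{Ts} P. Tseng, Alternating projection-proximal methods for convex programming and variational inequalities. SIAM J. Optim. 7 (1997).
\bibitem{ZYKH} L. Zhang, J. Yang, A. Karbasi, N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS (2023).
\bibitem{ZZ} L. Zhao, D. Zhu, First-order primal-dual method for nonlinear convex cone programming. arXiv:1801.00261 (2018).
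\end{thebibliography}
\end{document}
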